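# A short proof of a second order sufficient optimality condition for a nonlinear elliptic boundary control problem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Second order sufficient conditions for problems with control bounds need not require coercivity in directions that move a strongly active control. Casas, Tröltzsch and Unger [4, Theorem 2] proved this for an elliptic equation with a smooth monotone boundary nonlinearity, in which the control may appear nonlinearly. At a stationary point, they assume that the Hessian of the Lagrange function is coercive on the linearized feasible directions that vanish on the strongly active set. They conclude that the cost grows quadratically in an $L_\infty$–neighbourhood. Their use of an $L_1$–norm on that set builds on Dontchev et al. [6] and Malanowski [8]. For ordinary differential equations, a condition of this type goes back to work of Osmolovskii from 1975; see [12, Theorem 4.1] and the simplified treatment in [11].

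The proof in [4] passes through two intermediate states, one of which solves a further nonlinear equation. It splits the Hessian at each of them and absorbs mixed terms by Young's inequality with a free parameter. The textbook argument [13, Sections 4.10 and 5.7] applies the splitting and absorption to the reduced cost functional. It first needs the second derivative of the control-to-state map and a two-norm continuity estimate for the reduced Hessian. Indirect proofs, as in Bonnans [2] and Casas and Tröltzsch [3], reach smaller cones of directions. However, they use compactness and weak lower semicontinuity of the Hessian, and the latter can fail in the setting of [4]. Vexler [15] has recently dispensed with the control-to-state map for a distributed problem with a Tikhonov term.

In this paper we prove the theorem of [4], with no additional assumption, from a pointwise Taylor formula and one energy estimate. The idea is to count the variation of the control on the strongly active set as a quantity of *second* order before expanding. It then does not enter the Hessian at all, and every error is a small multiple of a single quantity $M$. We need no auxiliary nonlinear state, no derivative of the control-to-state map, no absorption parameter and no weak limit. With two small changes, the argument also gives local optimality in $L_p$, $p>n$, when the boundary condition is affine and the cost is convex quadratic in the control [4, Theorem 4].

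The ingredients are known. The decomposition of the control and the $L_1$–bound for the first order term are taken from [4]. Our way of counting orders comes from the squared slack variables of Valentine [14]. Measuring remainders against a functional that need not be a squared norm is a principle of Levitin, Milyutin and Osmolovskii [7]. Our contribution is the short proof obtained by combining these ideas pointwise.

## 2 Formulation of the control problem

The problem is to minimize

$$F(w,u)=\int_\Omega\varphi(w)\,dx+\int_\Gamma\psi(w,u)\,dS$$

subject to

$$-\Delta w+w=0\ \text{ in }\Omega,\qquad \frac{\partial w}{\partial n}=b(w,u)\ \text{ on }\Gamma,$$

$$u\in\mathcal U^{ad}=\{u\in L_\infty(\Gamma)\mid u_a\le u\le u_b\ \text{a.e. on }\Gamma\},$$

where $u_a\le u_b$ are real numbers. We write $\langle w,\phi\rangle=\int_\Omega(\nabla w\cdot\nabla\phi+w\phi)\,dx$ for the inner product of $W_2^1(\Omega)$, and $\|\cdot\|$ for its norm.

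**Definition 1** *A pair $v=(w,u)\in W_2^1(\Omega)\times\mathcal U^{ad}$ is admissible, and $w$ is the state of $u$, if*

$$\langle w,\phi\rangle=\int_\Gamma b(w,u)\,\phi\,dS\qquad\forall\phi\in W_2^1(\Omega).\tag{1}$$

The following assumptions are in force throughout. They are those of [4], except that local Lipschitz conditions suffice here.

**(A1)** The functions $\varphi$, $\psi$, $b$ are of class $C^2$, with second derivatives that are Lipschitz on bounded sets. Moreover, $b_w\le0$ on $\mathbb R\times[u_a,u_b]$.

**(A2)** $\Omega\subset\mathbb R^n$ is a bounded domain with Lipschitz boundary $\Gamma$. Each $u\in\mathcal U^{ad}$ has a unique state, which lies in $W_p^1(\Omega)$ for a fixed $p>n$.

**(A3)** Any two admissible pairs satisfy $\|w_1-w_2\|_{W_p^1(\Omega)}\le c\,\|u_1-u_2\|_{L_p(\Gamma)}$.

Since $W_p^1(\Omega)$ embeds in $C(\overline\Omega)$, the values of all admissible pairs lie in one bounded set. As in [4], we put

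$$\|v\|_2^2=\|w\|^2+\|u\|_{L_2(\Gamma)}^2,\qquad\|v\|_\infty=\max\{\|w\|_{W_p^1(\Omega)},\|u\|_{L_\infty(\Gamma)}\}.$$

We use two further standard facts about bounded Lipschitz domains.

* The trace operator maps $W_2^1(\Omega)$ continuously into $L_s(\Gamma)$ if $1\le s<\infty$ and $(n-2)s\le2(n-1)$; see [9, Chapter 2]. Before Section 5 only $s=2$ is needed.
* Let $0\le\beta\in L_\infty(\Gamma)$, $f\in L_\infty(\Omega)$ and $g\in L_\infty(\Gamma)$. Then the linear problem $-\Delta y+y=f$, $\partial y/\partial n+\beta y=g$ has a unique weak solution in $W_2^1(\Omega)$, and this solution is continuous on $\overline\Omega$; see [10] or [13, Section 4.2].

Fix an admissible pair $v_0=(w_0,u_0)$. Derivatives written without arguments are evaluated at $v_0(x)$. The *adjoint state* $y_0\in W_2^1(\Omega)\cap C(\overline\Omega)$ is defined by

$$\langle y_0,\phi\rangle=\int_\Omega\varphi'(w_0)\,\phi\,dx+\int_\Gamma(\psi_w+b_wy_0)\,\phi\,dS\qquad\forall\phi\in W_2^1(\Omega).\tag{2}$$

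For $z\in L_\infty(\Gamma)$, the *linearized state* $h\in W_2^1(\Omega)$ is defined by

$$\langle h,\phi\rangle=\int_\Gamma(b_wh+b_uz)\,\phi\,dS\qquad\forall\phi\in W_2^1(\Omega).\tag{3}$$

Both exist by the second fact, with $\beta=-b_w$.

Let $H(x,w,u)=\psi(w,u)+y_0(x)\,b(w,u)$; the argument $x$ will be omitted. The first order necessary condition at $v_0$ is

$$\int_\Gamma H_u\,(u-u_0)\,dS\ge0\qquad\forall u\in\mathcal U^{ad}.\tag{4}$$

The Hessian of the Lagrange function, denoted by $\mathcal L_{vv}(v_0,y_0)[(h,z),(h,z)]$ in [4], is

$$Q(h,z)=\int_\Omega\varphi''(w_0)\,h^2\,dx+\int_\Gamma\big(H_{ww}h^2+2H_{wu}hz+H_{uu}z^2\big)\,dS.$$

Its coefficients are bounded. Hence $Q$ is a bounded quadratic form on $W_2^1(\Omega)\times L_2(\Gamma)$.

## 3 Motivation of the proof

Consider a smooth function $f(z,\zeta)$ of two real variables on the half-plane $\zeta\ge0$. Suppose that $f_z=0$, $f_{zz}=\delta>0$ and $f_\zeta=\varepsilon>0$ at the origin. The usual second order expansion contains the terms $f_{z\zeta}z\zeta$ and $\frac12f_{\zeta\zeta}\zeta^2$, whose signs are unknown. After the substitution $\zeta=s^2$ they are of third and fourth order, so they belong to the remainder. In the original variables,

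$$f(z,\zeta)-f(0,0)=\varepsilon\zeta+\tfrac\delta2z^2+o(m),\qquad m=z^2+\zeta.$$

The leading part is at least $\min\{\varepsilon,\delta/2\}\,m$, and the origin is a strict local minimizer. This is the classical squared slack argument; see [1] and [5].

In the control problem we shall not perform the substitution. We keep only the quantity $m$ and use it at each point of $\Gamma$.

## 4 The second order sufficient condition

**Definition 2** *Let $\varepsilon>0$. A measurable set $\Gamma_\varepsilon\subset\Gamma$ is a set of positivity if every $u\in\mathcal U^{ad}$ satisfies*

$$H_u\,(u-u_0)\ge\varepsilon\,|u-u_0|\quad\text{a.e. on }\Gamma_\varepsilon.\tag{5}$$

Fix such a set. For an admissible pair $v=(w,u)$, put

$$\eta=w-w_0,\qquad z=\chi_{\Gamma\setminus\Gamma_\varepsilon}(u-u_0),\qquad\zeta=\chi_{\Gamma_\varepsilon}(u-u_0).$$

Then $z\zeta=0$ and $u_0+z\in\mathcal U^{ad}$. We measure $v-v_0$ by a function $m$ on $\Gamma$ and a number $M$:

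$$m=\eta^2+z^2+|\zeta|,\qquad M=\|(\eta,z)\|_2^2+\|\zeta\|_{L_1(\Gamma)}.$$

From now on, $c$ and the constants in $O(\cdot)$ are independent of $v$, of $x$, and of the radius $\rho$ used below. The trace inequality gives

$$\|m\|_{L_1(\Gamma)}\le cM.\tag{6}$$

We need two remainder terms:

$$\begin{aligned}
r&=b(v)-b(v_0)-b_w\eta-b_uz,\\
R&=H(v)-H(v_0)-H_w\eta-H_u\,(z+\zeta)-\tfrac12\big(H_{ww}\eta^2+2H_{wu}\eta z+H_{uu}z^2\big).
\end{aligned}$$

**Lemma 1** *For every admissible pair, $|r|\le c\,m$ and $|R|\le c\,|v-v_0|\,m$ almost everywhere on $\Gamma$.*

**Proof:** Taylor's formula in $\mathbb R^2$ and $z\zeta=0$ give

$$r=b_u\zeta+O(|v-v_0|^2),\qquad R=\big(H_{wu}\eta+\tfrac12H_{uu}\zeta\big)\zeta+O(|v-v_0|^3).$$

Now use $|\zeta|\le m$ and $|v-v_0|^2=\eta^2+z^2+\zeta^2\le c\,m$. $\Box$

The next statement contains Theorem 2 of [4].

**Theorem 1** *Assume (A1)–(A3). Let the admissible pair $v_0$ satisfy (4), and let $\Gamma_\varepsilon$ be a set of positivity. Suppose that, for some $\delta>0$,*

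$$Q(h,z)\ge\delta\,\|(h,z)\|_2^2\tag{7}$$

*whenever $u_0+z\in\mathcal U^{ad}$, $z=0$ a.e. on $\Gamma_\varepsilon$, and $h$ solves (3). Then for every $\alpha$ with $0<\alpha<\min\{\varepsilon,\delta/2\}$ there is $\rho>0$ such that*

$$F(v)-F(v_0)\ \ge\ \alpha M\ \ge\ \alpha\,\|v-v_0\|_2^2$$

*for all admissible $v$ with $\|v-v_0\|_\infty\le\rho$.*

**Proof:** Let $v$ be admissible with $\|v-v_0\|_\infty\le\rho\le1$. Then $|\eta|\le c\rho$ on $\overline\Omega$. Also $|v-v_0|\le c\rho$ and $m\le c\rho$ a.e. on $\Gamma$.

*Step 1: the cost.* Test the equations (1) for $v$ and $v_0$ with $y_0$, and test (2) with $\eta$. This gives

$$\int_\Gamma y_0\,\big(b(v)-b(v_0)\big)\,dS=\langle\eta,y_0\rangle=\int_\Omega\varphi'(w_0)\,\eta\,dx+\int_\Gamma H_w\eta\,dS.$$

Therefore

$$\begin{aligned}
F(v)-F(v_0)&=\int_\Omega\big(\varphi(w)-\varphi(w_0)-\varphi'(w_0)\eta\big)\,dx+\int_\Gamma\big(H(v)-H(v_0)-H_w\eta\big)\,dS\\
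&=\int_\Gamma H_u\,(z+\zeta)\,dS+\tfrac12Q(\eta,z)+\int_\Gamma R\,dS+\int_\Omega O(|\eta|^3)\,dx.
\end{aligned}$$

We have $\int_\Gamma H_uz\,dS\ge0$ by (4), and $H_u\zeta\ge\varepsilon|\zeta|$ by (5). By Lemma 1 and (6), the last two integrals are at least $-c\rho M$. Hence

$$F(v)-F(v_0)\ge\varepsilon\|\zeta\|_{L_1(\Gamma)}+\tfrac12Q(\eta,z)-c\rho M.\tag{8}$$

*Step 2: the state.* Let $h$ solve (3) for this $z$, and put $e=\eta-h$. By (1) and (3), $\langle e,\phi\rangle=\int_\Gamma(b_we+r)\,\phi\,dS$ for all $\phi\in W_2^1(\Omega)$. Take $\phi=e$. Since $b_w\le0$, Lemma 1 gives

$$\|e\|^2\le c\int_\Gamma m\,|e|\,dS.\tag{9}$$

From $m\le c\rho$ and (6) we get $\|m\|_{L_2(\Gamma)}^2\le c\rho M$. The Cauchy–Schwarz and trace inequalities thus turn (9) into

$$\|e\|\le c\sqrt{\rho M}.\tag{10}$$

*Step 3: conclusion.* The quadratic form $P=Q-\delta\|\cdot\|_2^2$ is bounded, and $P(h,z)\ge0$ by (7). By (10),

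$$P(\eta,z)\ge P(\eta,z)-P(\eta-e,z)\ge-c\,\|e\|\,\big(\|(\eta,z)\|_2+\|e\|\big)\ge-c\sqrt\rho\,M.$$

Inserting this in (8), we obtain

$$F(v)-F(v_0)\ge\varepsilon\|\zeta\|_{L_1(\Gamma)}+\tfrac\delta2\|(\eta,z)\|_2^2-c\sqrt\rho\,M\ge\big(\min\{\varepsilon,\delta/2\}-c\sqrt\rho\,\big)M.\tag{11}$$

For small $\rho$ the last bracket is at least $\alpha$. Finally, $|\zeta|\le1$ implies $\zeta^2\le|\zeta|$, so $\|v-v_0\|_2^2\le M$. $\Box$

By (A3), admissible pairs satisfy $\|v-v_0\|_\infty\le c\,\|u-u_0\|_{L_\infty(\Gamma)}$. This yields Theorem 3 of [4]:

**Theorem 2** *Under the assumptions of Theorem 1, $u_0$ is a strict local minimizer with respect to the norm of $L_\infty(\Gamma)$.*

## 5 Remarks

The same proof gives optimality in an $L_p$–neighbourhood under the structural assumption of [4, Section 5]:

**(A4)** We have $b(w,u)=b_1(w)+b_2(w)u$ and $\psi(x,w,u)=\psi_1(w)+\psi_2(w)u+\gamma(x)u^2$, where $0\le\gamma\in L_\infty(\Gamma)$. The functions $b_i$, $\psi_i$ are of class $C^2$, with second derivatives that are Lipschitz on bounded sets.

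Since $\gamma$ is bounded, the dependence of $\psi$ on $x$ affects none of the preceding arguments. The lower bound for $R$ can now be improved so that its small factor involves only the state.

**Lemma 2** *Under (A1)–(A4), every admissible pair satisfies $R\ge-c\,|\eta|\,m$ almost everywhere on $\Gamma$.*

**Proof:** As $H$ is quadratic in $u$ and $z\zeta=0$, we have exactly

$$H(w,u)=H(w,u_0)+H_u(w,u_0)\,(z+\zeta)+\gamma z^2+\gamma\zeta^2.$$

Expand $H(w,u_0)$ to second order and $H_u(w,u_0)$ to first order at $w_0$. With $H_{uu}=2\gamma$, this gives

$$R=\gamma\zeta^2+H_{wu}\eta\zeta+O\big(|\eta|^3+\eta^2|z|+\eta^2|\zeta|\big).$$

The first term is nonnegative. The others are $O(|\eta|\,m)$, because $\eta$ is bounded and each of $\eta^2$, $|\eta z|$, $|\zeta|$ is at most $m$. $\Box$

We can now prove Theorem 4 of [4], together with a growth estimate.

**Theorem 3** *Let (A4) and the assumptions of Theorem 1 hold, and let $p>n$ be the exponent in (A2) and (A3). Then there are $\alpha,\rho>0$ such that*

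$$F(v)\ge F(v_0)+\alpha\,\|v-v_0\|_2^2$$

*for all admissible $v$ with $\|u-u_0\|_{L_p(\Gamma)}\le\rho$.*

**Proof:** Let $\|u-u_0\|_{L_p(\Gamma)}\le\rho\le1$. By (A3), $|\eta|\le c\rho$ on $\overline\Omega$. Hence Step 1, with Lemma 2 in place of Lemma 1, gives (8).

Inequality (9) holds for every admissible pair. Since $\eta$ and $u-u_0$ are uniformly bounded, we have $m\le c\,(|\eta|+|u-u_0|)$, so $\|m\|_{L_p(\Gamma)}\le c\rho$. Put $s=2p/(p-1)$. The condition $(n-2)s\le2(n-1)$ for the trace inequality is equivalent to $p\ge n-1$ and therefore holds. Apply Hölder's inequality with exponents $2$, $2p$, $s$ to the product $m^{1/2}\cdot m^{1/2}\cdot|e|$ in (9). With (6), this yields

$$\|e\|^2\le c\,\|m\|_{L_1(\Gamma)}^{1/2}\,\|m\|_{L_p(\Gamma)}^{1/2}\,\|e\|_{L_s(\Gamma)}\le c\sqrt{\rho M}\,\|e\|,$$

which is (10).

Estimate (11) was derived from (7), (8) and (10) alone, so it remains valid. Choose $\rho$ so that its last bracket is positive, and use $\|v-v_0\|_2^2\le\max\{1,u_b-u_a\}\,M$. $\Box$

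**Remark:** The condition $\gamma\ge0$ cannot be dropped. Let $n\ge2$, $\varphi=0$, $b=-w$, $\psi=u-2u^2$, $[u_a,u_b]=[0,1]$ and $u_0=0$. All states vanish, $y_0=0$ and $H_u=1$. With $\varepsilon=1$ and $\Gamma_\varepsilon=\Gamma$, condition (7) holds trivially, so Theorem 1 applies. Yet $F(0,\chi_E)=-\operatorname{meas}E$ for every measurable $E\subset\Gamma$. Thus $u_0$ is not locally optimal in $L_p(\Gamma)$ for any finite $p$.

The preprint [4] treats the $L_p$ case by referring to its $L_\infty$ proof. That proof ends with the inequality $\|\zeta\|_{L_2(\Gamma)}^2\le\rho\|\zeta\|_{L_1(\Gamma)}$, which is not available in an $L_p$–ball. Lemma 2 and the Hölder estimate above take its place.

In the example we also have $Q(h,z)=-4\|z\|_{L_2(\Gamma)}^2$. So Theorem 1 covers Hessians that are not weakly lower semicontinuous, as stated in the introduction.
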